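# Two critical radii for the robust Stackelberg controllability of the heat equation in an annulus with all controls on the boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a hierarchic control problem for the heat equation in a planar annulus $\{r_0<|x|<1\}$. The leader acts on the whole inner circle and has a null controllability objective. The follower acts on the outer circle and tracks a target on a set $\mathcal O_d$. Hernández-Santamaría and Peralta solved this problem, in general domains, after suppressing the disturbance and inserting an exponential weight in the follower's cost. We determine how far these two restrictions can be removed in the annulus. If $\mathcal O_d$ stays outside a disk of radius larger than $r_c$, the unweighted problem is null controllable for large penalizations and decaying targets. On the other hand, every concentric ring of the domain below $r_c$ contains an open set $\mathcal O_d$, possibly irregular, for which null controllability fails in every time. This happens for an explicit smooth profile of the follower and a residual set of large penalizations. The critical radius is $r_c\approx0.4437$ without disturbance and $r_c=1/\sqrt2$ with it.

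**Keywords:** Hierarchic control, robust control, boundary controllability, whispering gallery modes.

**MSC2010:** 93B05; 49K35; 35K05.

## 1 Introduction

In a hierarchic control problem, as introduced by Lions [15], a leader steers a system knowing that a follower will answer by optimizing a cost of its own. Null controllability for such problems was obtained in [3] for distributed controls. In [12], the follower also faces a worst-case disturbance. Both works assume that the leader's region meets the set observed by the follower.

Problems in which one of the two levels acts on the boundary are treated in [2, 13]. When both levels act on the boundary, Hernández-Santamaría and Peralta [13, Theorem 1.5] prove null controllability under two restrictions: there is no disturbance, and the follower's cost contains a weight that blows up exponentially at the initial and final times. They leave the original problem open, and identify in [13, Section 4] the observability inequality that it requires. More recently, Villa [19] considered two boundary controls with the exchanged roles of [5], in which the controllability objective belongs to the follower. That problem has a different optimality system.

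Here we show that the inequality proposed in [13] is false in general, and that neither restriction can simply be dropped. In an annulus, we find the exact radius that separates the positive results from the counterexamples.

### 1.1 The problem and its formulation

Fix $r_0\in(0,1)$. In polar coordinates $(r,\omega)$ of $\mathbb R^2$, let
$$\Omega=\{r_0<r<1\},\qquad \Gamma_1=\{r=r_0\},\qquad \Gamma_2=\{r=1\}.$$
We write $Q=\Omega\times(0,T)$ and $\Sigma_i=\Gamma_i\times(0,T)$, and $\partial_\nu$ is the outward normal derivative. Given a nonnegative profile $\rho\in C^\infty(\Gamma_2)$, consider
$$
\begin{cases}
y_t-\Delta y=\psi&\text{in }Q,\\
y=h\ \text{ on }\Sigma_1,\qquad y=\rho v&\text{on }\Sigma_2,\\
y(0)=y^0&\text{in }\Omega,
\end{cases}\tag{1.1}
$$
together with the functional
$$
J(v,\psi;h)=\frac12\iint_{\mathcal O_d\times(0,T)}|y-y_d|^2+\frac{\ell^2}2\iint_{\Sigma_2}|v|^2-\frac{\gamma^2}2\iint_Q|\psi|^2 .\tag{1.2}
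$$
Here $\mathcal O_d\subset\Omega$ is open and $y^0\in H^{-1}(\Omega)$. The functions $h,v,\psi,y_d$ are square integrable. We distinguish two cases.

- In the *robust case*, the answer to the leader $h$ is the saddle point $(\bar v,\bar\psi)$ of $J$.
- In the *undisturbed case*, $\psi\equiv0$ and the answer is the minimizer $\bar v$ of $J$.

The answer exists and is unique, provided in the robust case that $\gamma$ is large (see [13, Sections 2.1 and 4]).

**Definition 1.1.** A *null control* for $(y^0,y_d)$ is a leader $h\in L^2(\Sigma_1)$ such that the solution of (1.1) associated with $h$ and with the answer to $h$ satisfies $y(T)=0$.

### 1.2 Main results

Set $\eta(r)=\sqrt{r^{-2}-1}$. This function is decreasing and equals $1$ at $r=1/\sqrt2$. Its mean over $(r,1)$ is also decreasing, and equals $1$ at a unique point $r_*$:
$$\int_{r_*}^1\eta(s)\,ds=1-r_*,\qquad r_*\approx0.4437 .$$
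We define the *critical radius* by
$$r_c=1/\sqrt2\ \text{ in the robust case},\qquad r_c=r_*\ \text{ in the undisturbed case}.$$
The statements below cover both cases. Conditions on $\gamma$ are to be ignored in the undisturbed one.

**Theorem 1.2.** *Let $b\in(r_c,1)$, $T>0$ and $\rho$ be given. There exist $\ell_0,M,C>0$ with the following property. If $\mathcal O_d\subset\Omega\cap\{r>b\}$ and $\ell,\gamma>\ell_0$, then every pair $(y^0,y_d)$ with $e^{M/(T-t)}y_d\in L^2(\mathcal O_d\times(0,T))$ has a null control such that*
$$\|h\|_{L^2(\Sigma_1)}\le C\big(\|y^0\|_{H^{-1}(\Omega)}+\|e^{M/(T-t)}y_d\|_{L^2(\mathcal O_d\times(0,T))}\big).$$

No regularity is required of $\mathcal O_d$. It may touch $\Gamma_2$, and it may separate the leader from the follower. Note also that $\Gamma_1$ never satisfies the geometric control condition for waves.

The second result shows that $r_c$ cannot be lowered. For it we take
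$$\rho\equiv1\ \text{ in the robust case},\qquad \rho^2=1+\sum_{j\ge1}e^{-2^j}\cos(4^j\omega)\ \text{ in the undisturbed case}.\tag{1.3}$$
Both profiles are smooth and positive. Let $\mathcal P$ be the set of parameters with $\ell,\gamma>\ell_1$, where $\ell_1$ is a large constant depending only on $r_0$.

**Theorem 1.3.** *Assume (1.3), and let $\mathcal R=\{b_1<r<b_2\}$ with $r_0\le b_1<b_2\le r_c$. Let $\mathcal K\subset\mathcal R$ be compact and let $\delta>0$. There exist an open set $\mathcal O_d$ with*
$$\mathcal K\subset\mathcal O_d\subset\mathcal R,\qquad|\mathcal O_d\setminus\mathcal K|<\delta,$$
*and a dense $G_\delta$ set $\mathcal G\subset\mathcal P$, containing all rational points of $\mathcal P$, such that for all parameters in $\mathcal G$ and every $T>0$:*

1. *for some $y^0\in L^2(\Omega)$, the pair $(y^0,0)$ has no null control;*
2. *for some square integrable $y_d$ vanishing for $t>T/2$, the pair $(0,y_d)$ has no null control.*

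Thus controllability is not restored by a lower bound on the penalizations, by a long time horizon, or by a decay condition on the target. The two theorems give the following dichotomy.

**Corollary 1.4.** *Let $r_0\neq r_c$ and $T>0$. Consider the property that, for every $\rho$ and every open $\mathcal O_d\subset\Omega$, all pairs $(y^0,0)$ have null controls once the penalizations are large enough. This property holds if and only if $r_0>r_c$.*

For instance, when $r_0=1/2$ the property holds in the undisturbed case and fails in the robust one.

The two radii come from a comparison of growth rates. A whispering gallery mode of frequency $k$ grows in $r$ at the rate $k\eta(r)$, while the radial part of the follower's adjoint state grows at the rate $k$. Where the second function dominates the first, a suitable set $\mathcal O_d$ can use it to hide the mode from the leader. Without disturbance, the radial part is created only on $\Gamma_2$, so the integrals of the rates are compared. With a disturbance, it can be created inside $\Omega$, so the rates themselves are compared.

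The value $0.44$ has already appeared in work of Enciso and Greilhuber [9]. On small deformations of the unit disk, they construct high-frequency clamped plate eigenfunctions without zeros in a disk of that radius. Their operator also factors as $(\Delta+\lambda)(\Delta-\lambda)$, and we claim no novelty for the constant itself. Our counterexample uses nonradiating sources [7] and an exchange of angular modes in the spirit of Meshkov [16]. Loss of null controllability through nearly unobservable modes is known for one-dimensional cascade systems [1].

Section 2 introduces the adjoint system. Theorem 1.2 is proved in Section 3 and Theorem 1.3 in Section 4. Section 5 collects some remarks and open questions.

## 2 The optimality system and its adjoint

Put $\varepsilon=\ell^{-2}$ and $q=\gamma^{-2}$, with $q=0$ in the undisturbed case, and let $\mu=\varepsilon+q$. We write $a=\chi_{\mathcal O_d}$, although it will be useful to allow any measurable $a$ with $0\le a\le1$.

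Differentiating (1.2) as in [13], one finds $\bar v=\varepsilon\rho\,\partial_\nu p$ and $\bar\psi=qp$, where
$$-p_t-\Delta p=a(y-y_d),\qquad p|_{\partial\Omega}=0,\qquad p(T)=0.$$
The adjoint system is
$$
\begin{cases}
-\varphi_t-\Delta\varphi=a\theta,\qquad\theta_t-\Delta\theta=q\varphi&\text{in }Q,\\
\varphi=\theta=0&\text{on }\Sigma_1,\\
\varphi=0,\qquad\theta=\varepsilon\rho^2\partial_\nu\varphi&\text{on }\Sigma_2,\\
\varphi(T)=\varphi^T\in H^1_0(\Omega),\qquad\theta(0)=0.
\end{cases}\tag{2.1}
$$
Integration by parts gives
$$\langle y(T),\varphi^T\rangle=\langle y^0,\varphi(0)\rangle-\iint_Q a\,y_d\,\theta-\iint_{\Sigma_1}h\,\partial_\nu\varphi .\tag{2.2}$$

Let $A=-\Delta$ with Dirichlet conditions. Comparison with the unit disk shows that $A\ge5$. We write $H_j=D(A^{j/2})$ and $|u|_j=\|A^{j/2}u\|$, and $\|\cdot\|$ always denotes an $L^2$ norm. Define $B:H_2\to H_{-2}$ by
$$\langle B\varphi,f\rangle=q\int_\Omega\varphi f-\varepsilon\int_{\Gamma_2}\rho^2\,\partial_\nu\varphi\,\partial_\nu f .$$
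This operator is compact, with norm at most $C\mu$. System (2.1) is a particular case of
$$-\varphi_t+A\varphi=a\theta+f_1,\qquad\theta_t+A\theta=B\varphi+f_2,\qquad\varphi(T)=\varphi^T,\quad\theta(t_0)=\theta^0,\tag{2.3}$$
posed on $(t_0,T)$. We allow $t_0=-\infty$, in which case $\theta^0$ is omitted.

**Lemma 2.1.** *There are $\mu_0,C>0$, depending only on $r_0$ and $\rho$, such that for $\mu\le\mu_0$ system (2.3) has a unique solution in $L^2(t_0,T;H_2\times H_0)$, and*
$$
\begin{aligned}
\|\varphi\|_{L^2(H_2)}+\sup_t|\varphi|_1&\le C\big(|\varphi^T|_1+|\theta^0|_{-1}+\|f_1\|_{L^2(H_0)}+\|f_2\|_{L^2(H_{-2})}\big),\\
\|\theta\|_{L^2(H_0)}+\sup_t|\theta|_{-1}&\le C\big(\mu\|\varphi\|_{L^2(H_2)}+|\theta^0|_{-1}+\|f_2\|_{L^2(H_{-2})}\big).
\end{aligned}
$$

*Proof.* The second line is the energy estimate in $H_{-1}$ for the second equation. The energy estimate in $H_1$ for the first equation bounds the left side of the first line by $C(|\varphi^T|_1+\|a\theta+f_1\|)$. These constants do not depend on the time interval. For small $\mu$, solving the two equations in turn is therefore a contraction. ∎

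We also use the boundary observability of the heat equation [10, 14], combined with Duhamel's formula and parabolic smoothing. If $u\in L^2(t_1,t_2;H_2)$ and $-u_t+Au=f\in L^2$, then
$$|u(t_1)|_1\le C(t_2-t_1)\big(\|\partial_\nu u\|_{L^2(\Gamma_1\times(t_1,t_2))}+\|f\|_{L^2(\Omega\times(t_1,t_2))}\big),\tag{2.4}$$
where $C(t_2-t_1)$ depends only on $r_0$ and the length of the interval.

## 3 The case with observation set beyond the critical radius

We may assume $b\ge r_0$, and we set $\Omega_b=\{b<r<1\}$. We first estimate the stationary version of (2.3), with holomorphic dependence on the spectral parameter. We then return to the time variable by a Laplace transform. For resolvent conditions in the self-adjoint setting, see [8].

### 3.1 Estimates for the stationary system

For $\delta\in(0,1/10)$ and $K\ge1$, let $D_K=\{\lambda\in\mathbb C:|\lambda-K^2|<2\delta K^2\}$. For $\lambda\in D_K$, put
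$$P(r)=\big((1+3\delta)K^2-\lambda r^2\big)^{1/2},\qquad W(r)=\exp\int_r^1\operatorname{Re}P(s)\,\frac{ds}s .$$
Then $\operatorname{Re}(P^2)\ge\delta K^2$ and $1\le W\le e^{CK}$.

As $\delta\to0$, the quotient $\operatorname{Re}P/(Kr)$ tends to $\eta(r)$, uniformly in $r\in[r_0,1]$, $K$ and $\lambda$. Since $b>r_c$, we can fix $\delta$ and $\beta>0$ with $\beta^2<1-2\delta$ such that, on $[b,1]$,
$$W(r)\le e^{\beta K(1-r)},\qquad\text{and in the robust case also}\qquad|(\log W)'|\le\beta K.\tag{3.1}$$
This is the only use of the hypothesis $b>r_c$. In this section, $C$ depends only on $r_0$, $b$ and $\rho$.

**Lemma 3.1.** *For each $K\ge1$ there are bounded operators $G_\lambda$ and $\mathcal N_\lambda$ from $L^2(\Omega)\times L^2(\Gamma_1)$ to $L^2(\Omega)$ and $L^2(\Gamma_2)$, respectively, holomorphic in $\lambda\in D_K$, such that*
$$\|WG_\lambda(f,g)\|+\|\mathcal N_\lambda(f,g)\|\le C\|Wf\|+Ce^{CK}\|g\|.$$
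*If $\Phi\in H_2$, $f=(A-\lambda)\Phi$ and $g=\partial_\nu\Phi|_{\Gamma_1}$, then $G_\lambda(f,g)=\Phi$ and $\mathcal N_\lambda(f,g)=\partial_\nu\Phi|_{\Gamma_2}$.*

*Proof.* Expand in Fourier series in $\omega$, and let primes denote derivatives in $s=\log r\in(s_0,0)$. The equation for the $n$-th coefficient is
$$u''=(P^2+d)u-\tilde f,\qquad d=n^2-(1+3\delta)K^2,\qquad\tilde f=r^2f_n .$$
If $d\le0$, we solve it with $u(s_0)=0$ and $u'(s_0)=-r_0g_n$. If $d>0$, we solve it with $u(s_0)=u(0)=0$, which is a coercive problem. The $n$-th coefficients of $G_\lambda(f,g)$ and $\mathcal N_\lambda(f,g)$ are defined as $u$ and $u'(0)$. They are holomorphic in $\lambda$, and the last assertion follows from uniqueness. It remains to bound them uniformly in $n$. Note that $|P'|\le C|P|$.

*Case $d\le0$.* Let $E=|u'|^2+(|P|^2-d)|u|^2$. Since $\big|P^2+|P|^2\big|=2|P|\operatorname{Re}P$, we have
$$E'\le(2\operatorname{Re}P+C)E+|\tilde f|^2 .$$
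Gronwall's lemma gives $\sup W^2E\le C\|W\tilde f\|^2+Ce^{CK}|g_n|^2$, which is enough.

*Case $d>0$.* Multiplying by $\bar u$ gives $(\delta K^2+d)\|u\|\le\|\tilde f\|$. Hence $\|u''\|\le C\|\tilde f\|$ and $|u'(0)|\le C\|\tilde f\|$. This also bounds $\|Wu\|$ when $K$ is bounded.

For large $K$, set $E=|u'|^2+|Pu|^2$ and $\mathcal F=\operatorname{Re}(\overline{Pu}\,u')$. Then $2|\mathcal F|\le E$ and
$$\mathcal F'\ge(\operatorname{Re}P-C_1)E-E^{1/2}|\tilde f| .$$
We may assume $\operatorname{Re}P\ge C_1+1$. The weight $W_1=\exp\int_s^0(\operatorname{Re}P-C_1-1)$ is comparable to $W$, and
$$(W_1^2\mathcal F)'\ge W_1^2\big(E-E^{1/2}|\tilde f|\big).$$
Since $\mathcal F$ vanishes at both ends, integration gives $\|W_1E^{1/2}\|\le\|W_1\tilde f\|$. ∎

Let $\Pi_\lambda g$ be the solution of $(\lambda-\Delta)u=0$ with $u=0$ on $\Gamma_1$ and $u=g$ on $\Gamma_2$.

**Lemma 3.2.** *For $\lambda\in D_K$, we have $\|W\Pi_\lambda g\|_{L^2(\Omega_b)}\le C\|g\|$. In the robust case, we also have $\|W(A+\lambda)^{-1}F\|_{L^2(\Omega_b)}\le C\|WF\|$ for $F$ vanishing outside $\Omega_b$.*

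*Proof.* We use Agmon's argument. Let $u=(A+\lambda)^{-1}F$, and let $\phi$ be a real Lipschitz function with $|\nabla\phi|\le\beta K$. Multiply the equation by $e^{2\phi}\bar u$. Since $\operatorname{Re}\lambda-\beta^2K^2\ge K^2/C$, we get
$$K^2\|e^\phi u\|+K\|\nabla(e^\phi u)\|\le C\|e^\phi F\| .$$
The choice $\phi=\log W(\max\{r,b\})$ proves the second assertion.

For $\phi=-\beta K(1-r)$ and any $F\in L^2(\Omega)$, the equation then gives $\|\Delta(e^\phi u)\|\le C\|e^\phi F\|$. Hence $\|\partial_\nu u\|_{L^2(\Gamma_2)}\le C\|e^\phi F\|$. As $\int_\Omega F\,\Pi_\lambda g=-\int_{\Gamma_2}g\,\partial_\nu u$, duality and (3.1) give the first assertion. ∎

We now consider the coupled system
$$(A-\lambda)\Phi=a\Theta+f_1,\qquad(A+\lambda)\Theta=B\Phi+f_2 .\tag{3.2}$$

**Proposition 3.3.** *Let $\mu$ be small, independently of $K$. For $K\ge1$, $f_1\in H_0$ and $f_2\in H_{-1}$, there is a holomorphic function $X:D_K\to H_0$ with*
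$$|X(\lambda)|_0\le Ce^{CK}(|f_1|_0+|f_2|_{-1}),$$
*such that every solution $(\Phi,\Theta)\in H_2\times H_0$ of (3.2) with $\lambda\in D_K$ satisfies*
$$|\Phi-X(\lambda)|_0\le Ce^{CK}\|\partial_\nu\Phi\|_{L^2(\Gamma_1)} .$$

*Proof.* Define
$$S_\lambda(f,g)=\frac q{2\lambda}\big(G_\lambda(f,g)-(A+\lambda)^{-1}f\big)+\varepsilon\,\Pi_\lambda\big(\rho^2\mathcal N_\lambda(f,g)\big),$$
and let $T_\lambda F=aS_\lambda(F,0)$ for $F\in L^2(\Omega_b)$. By the two lemmas, $\|WT_\lambda F\|\le C\mu\|WF\|$. For small $\mu$, the operator $I-T_\lambda$ is therefore invertible on $L^2(\Omega_b)$. Its inverse is holomorphic, with norm at most $2e^{CK}$.

Given a solution of (3.2), put $F=a\Theta$ and $g=\partial_\nu\Phi|_{\Gamma_1}$. Since $(A+\lambda)\Phi=2\lambda\Phi+F+f_1$, Lemma 3.1 gives $(A+\lambda)^{-1}B\Phi=S_\lambda(F+f_1,g)$. Hence
$$(I-T_\lambda)F=a\big(S_\lambda(f_1,0)+(A+\lambda)^{-1}f_2\big)+aS_\lambda(0,g),\qquad\Phi=G_\lambda(F+f_1,g).$$
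Define $X(\lambda)$ as the value of $\Phi$ given by these two formulas when $g$ is replaced by $0$. All the operators involved have norm at most $Ce^{CK}$, so both estimates follow. ∎

### 3.2 The observability inequality

Let $(\varphi,\theta)$ solve (2.3) on $(-\infty,T)$ with $f_1=f_2=0$. Put
$$u(s)=|\varphi(T-s)|_1,\qquad O=\|\partial_\nu\varphi\|_{L^2(\Gamma_1\times(-\infty,T))}.$$

**Proposition 3.4.** *If $\mu$ is small, then $u(s)\le Ce^{C/s}O$ for all $s>0$.*

*Proof.* We normalize $u(0)=1$, so that $O\le C$.

*Step 1: the Laplace transform.* For $\operatorname{Re}\lambda<0$, the pair
$$(\Phi,\Theta)(\lambda)=\int_0^\infty e^{\lambda s}(\varphi,\theta)(T-s)\,ds$$
solves (3.2) with $f_1=\varphi^T$ and $f_2=-\theta(T)$. On a neighborhood of $\{|\lambda|\le4\}\cup\{\delta/4\le|\arg\lambda|\le3\pi/4\}$, we have
$$\|A(A\pm\lambda)^{-1}\|\le C,\qquad\|A^{1/2}(A\pm\lambda)^{-1}\|\le C(1+|\lambda|)^{-1/2}.$$
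For small $\mu$, system (3.2) is uniquely solvable there by a Neumann series. Thus $\Phi$ extends holomorphically, with $|\Phi(\lambda)|_2\le C(1+|\lambda|)^{-1/2}$.

We apply Fourier inversion on the imaginary axis and rotate the contour to the rays $\arg\lambda=\pm\delta/2$ by Jordan's lemma. With $\lambda=e^z$, this gives
$$\varphi(T-s)=\frac1{2\pi i}\Big(\int_{\mathbb R+i\delta/2}-\int_{\mathbb R-i\delta/2}\Big)\lambda e^{-s\lambda}\Phi(\lambda)\,dz .\tag{3.3}$$
The integrals converge absolutely in $H_2$, with bound $Cs^{-1/2}$. In particular, $|\varphi(T-s)|_2\le Cs^{-1/2}$.

Let $g(\lambda)=\partial_\nu\Phi(\lambda)|_{\Gamma_1}$. The function $\lambda^{1/2}g(\lambda)$ is bounded on the sectors $\delta/4\le|\arg\lambda|\le3\pi/4$. By the Cauchy–Schwarz inequality, its norm is at most $O$ when $|\arg\lambda|=3\pi/4$. The three lines theorem yields $\alpha\in(0,1)$ such that
$$|\lambda|^{1/2}\|g(\lambda)\|\le CO^\alpha\qquad\text{for }|\arg\lambda|=\delta/2.\tag{3.4}$$

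*Step 2: localization.* For $\tau\in\mathbb R$, let $K=e^{\tau/2}$ and consider the rectangle $|\operatorname{Re}z-\tau|\le\delta$, $|\operatorname{Im}z|\le\delta/2$. There is a holomorphic function $X_\tau$ near this rectangle such that
$$|X_\tau|_0\le Ce^{CK}\ \text{ on the rectangle},\qquad|\Phi-X_\tau|_0\le Ce^{CK}O^\alpha\ \text{ on its horizontal sides}.$$
For $\tau\ge0$, the exponential maps the rectangle into $D_K$, and we use Proposition 3.3 and (3.4). For $\tau<0$, we take $X_\tau=\Phi$.

For $N\ge1$, let $\pi_N(z)=(N/\pi)^{1/2}e^{-Nz^2}$. In the strip $|\operatorname{Im}z|\le\delta/2$ we have $|\pi_N|\le Ce^{N\delta^2/2}$, and
$$|\pi_N(z)|\le Ce^{-N\delta^2/4}e^{-(\operatorname{Re}z)^2/4}\qquad\text{if }|\operatorname{Re}z|\ge\delta.\tag{3.5}$$

Insert $1=\int_{\mathbb R}\pi_N(z-\tau)\,d\tau$ in (3.3) and exchange the integrals. By (3.5), the region $|\operatorname{Re}z-\tau|>\delta$ contributes at most $Cs^{-1/2}e^{-N\delta^2/4}$. In the remaining region, write $\Phi=(\Phi-X_\tau)+X_\tau$. Cauchy's theorem moves the integral containing $X_\tau$ to the vertical sides of the rectangle, where (3.5) applies again. On the rectangle, $|\lambda e^{-s\lambda}|\le2K^2e^{-sK^2/2}$, and
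$$\int_{\mathbb R}K^2e^{CK-sK^2/2}\,d\tau\le C'e^{C'/s}.$$
We conclude that
$$|\varphi(T-s)|_0\le Ce^{C/s}\big(e^{N\delta^2/2}O^\alpha+e^{-N\delta^2/4}\big).$$
Optimizing in $N\geq 1$ bounds the right side by $Ce^{C/s}O^{\alpha/3}$. We interpolate with the $H_2$ bound and remove the normalization. With $\vartheta=\alpha/6$, this gives
$$u(s)\le Ce^{C/s}O^\vartheta u(0)^{1-\vartheta}.\tag{3.6}$$

*Step 3: iteration.* We argue as in the telescoping method of [17, 18]. Let $\sigma=1-\vartheta/2$. Applying (3.6) on $(-\infty,T-\sigma s)$ gives
$$u(s)\le Ce^{C/s}O^\vartheta u(\sigma s)^{1-\vartheta}.$$
Since $u$ is bounded and $\sum_j\big((1-\vartheta)/\sigma\big)^j<\infty$, iterating this inequality proves the proposition. ∎

*Proof of Theorem 1.2.* Keep the notation above, and let $(\varphi^*,\theta^*)$ solve (2.1) with the same $\varphi^T$. The difference between the two solutions solves (2.3) on $(0,T)$, and its only nonzero datum is $\theta(0)$. By Lemma 2.1 and Proposition 3.4, its norms are bounded by
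$$C|\theta(0)|_{-1}\le C\mu\,u(T)\le C_T\,\mu\,O.$$
Moreover, Lemma 2.1 and (2.4) on $(0,T/2)$ give
$$O\le\|\partial_\nu\varphi\|_{L^2(\Sigma_1)}+Cu(T),\qquad u(T)\le C_T\big(\|\partial_\nu\varphi\|_{L^2(\Sigma_1)}+\mu\,u(T/2)\big).$$
Together with Proposition 3.4, these estimates yield $O\le C_T\|\partial_\nu\varphi^*\|_{L^2(\Sigma_1)}+C_T\mu O$. The last term is absorbed for small $\mu$.

We also have $\|\theta\|_{L^2(\Omega\times(-\infty,T-s))}\le Cu(s)\le Ce^{C/s}O$. Summing over $s=2^{-j}T$, we obtain, for $M$ large,
$$|\varphi^*(0)|_1^2+\iint_Qe^{-2M/(T-t)}|\theta^*|^2\le C_T\iint_{\Sigma_1}|\partial_\nu\varphi^*|^2 .\tag{3.7}$$
This is the inequality sought in [13, Section 4]. It shows that
$$\partial_\nu\varphi^*|_{\Sigma_1}\longmapsto\langle y^0,\varphi^*(0)\rangle-\iint_Qa\,y_d\,\theta^*$$
is a well-defined bounded functional on a subspace of $L^2(\Sigma_1)$. By (2.2), its Riesz representative $h$ is a null control, and it satisfies the stated bound. ∎

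## 4 The case with observation set below the critical radius

From now on, $\rho$ is given by (1.3), $\varepsilon>0$ and $0\le q\le1$. A *hidden mode* for $a$ is a real solution $(\Phi,\Theta)\in H_2\times H_0$ of
$$(A-\lambda)\Phi=a\Theta,\qquad(A+\lambda)\Theta=B\Phi,\qquad\lambda>0,$$
such that $\Phi\not\equiv0$ and $\Phi$ vanishes near $\Gamma_1$. The main step is to create hidden modes by a small modification of any given set.

**Proposition 4.1.** *Let $r_0<c<d<r_c$. Let $\mathcal K\subset V$, where $\mathcal K$ is compact, $V$ is open and $\overline V\subset\{r_0<r<c\}$. For some arbitrarily large values of $\lambda$, there is a measurable function $a$ with*
$$\chi_{\mathcal K}\le a\le\chi_{V\cup\{c<r<d\}}\quad\text{a.e.}$$
*that has a hidden mode with this $\lambda$.*

### 4.1 Auxiliary functions

Fix $c<c_1<c_2<c_3<c_4<d$ and put $I=[c_4,d]$. Choose smooth radial functions $\zeta,\sigma$ with values in $[0,1]$ such that

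- $\zeta=0$ for $r\le c_1$ and $\zeta=1$ for $r\ge c_2$;
- $\sigma=1$ for $r\le c_4$ and $\sigma=0$ for $r\ge d$.

Let $L_n=-\partial_r^2-r^{-1}\partial_r+n^2r^{-2}$ on $(r_0,1)$. For a large integer $m$, put $\tau=q/(4m^2)$, and let $\lambda=k^2$ be the first Dirichlet eigenvalue of $L_m-\tau\chi_I$. Let $R>0$ be the eigenfunction with $R'(1)=-1$. Finally, let $\xi_n$ solve
$$(L_n+\lambda)\xi_n=0,\qquad\xi_n(r_0)=0,\qquad\xi_n(1)=1.$$
In Sections 4.1–4.3, asymptotic estimates refer to $m\to\infty$ and are uniform on compact subsets of $\Omega$. The letters $C,\beta$ denote positive constants independent of $m$.

**Lemma 4.2.** *The following estimates hold.*

1. *$k/m\to1$ and $R'/R\ge m(\eta(r)-o(1))$.*
2. *If $q=0$, then $R+|R'|\le\exp\big(-m\int_r^1\eta+o(m)\big)$.*
3. *$\xi_0\asymp e^{-k(1-r)}$, and $0\le\xi_n\le e^{-\beta m}\xi_0$ for $n\ge m/2$.*
4. *$\xi_n\le e^{-\beta m}R$ for $n\ge m$.*

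*Proof.* (1) We have $\lambda\ge m^2-\tau$. Test functions supported near $r=1$ give $\limsup\lambda/m^2\le1$. Put $z=rR'/R$ and $z_0=(m^2-(\lambda+1)r^2)^{1/2}$, on the interval where the latter is positive. Then $rz'\ge z_0^2-z^2$ and $z(r_0^+)=+\infty$. Since $z_0$ is decreasing, $z$ cannot cross below $z_0$.

(2) When $q=0$, we have $\big(r^2R'^2+(\lambda r^2-m^2)R^2\big)'=2\lambda rR^2$. Hence
$$\int R'^2r\,dr\le\lambda\int R^2r\,dr\le\tfrac12,$$
so $R\le C$ on $[r_0,1]$. Integrating (1) from $r$ to a point arbitrarily close to $1$ bounds $R$. Interior estimates at scale $1/m$ then bound $R'$.

(3) Let $I_0$ be the modified Bessel function. The maximum principle gives
$$I_0(kr)-I_0(kr_0)\le I_0(k)\,\xi_0(r)\le I_0(kr),$$
and $I_0(x)\sim e^x/\sqrt{2\pi x}$. For $u=r^pI_0(kr)$ with $p>0$, the inequality $I_0'\le I_0$ gives
$$(L_n+\lambda)u\ge(n^2-p^2-2pk)r^{-2}u.$$
This is nonnegative if $p=m/20$, $n\ge m/2$ and $k\le2m$. Hence $\xi_n\le r^{m/20}I_0(kr)/I_0(k)$.

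(4) In the variable $m(1-r)$, the equation for $R$ has bounded coefficients. Hence $R(1-c_0/m)\ge c_0/(2m)$ for a small fixed $c_0$. Since $L_mR\ge0$, the maximum principle gives
$$R\ge\frac{c_0}{2m}\big(r^m-r_0^{2m}r^{-m}\big)\qquad\text{for }r\le1-c_0/m.$$
On the other hand, $r^p$ with $p=(m^2+\lambda r_0^2)^{1/2}$ is a supersolution for $L_n+\lambda$ when $n\ge m$. Thus $\xi_n\le r^p$, and $p-m\ge\beta m$. ∎

We next build a cutoff function adapted to $\mathcal K$. Take a nondecreasing $S\in C^3(\mathbb R)$ with $S(t)=\max\{t,0\}^4$ for $t\le1/4$ and $S(1-t)=1-S(t)$. By Sard's theorem, we can choose $f\in C^\infty(\overline\Omega)$ having $0$ and $1$ as regular values and such that

- $f\ge1$ on $\mathcal K$, and $\{f\ge0\}\subset V\cup\{c<r<c_3\}$;
- for $r\ge c$, the function $f$ is radial and at most $1/2$;
- $f=1/2$ near $\{c_1\le r\le c_2\}$.

Set $w=S(f)$, which does not depend on $m$. Define $\kappa>0$ by $\kappa(2\lambda+q\kappa)=1$.

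**Lemma 4.3.** *For each large $m$, let $Z>0$ solve*
$$\Delta Z=(\lambda+q\kappa w)Z\tag{4.1}$$
*in a fixed open set $\mathcal U\subset\Omega$, and put $a_Z=Z^{-1}(\Delta+\lambda)(\kappa wZ)$. Then $a_Z=w$ wherever $w\in\{0,1\}$. On each compact subset of $\mathcal U$, we have $a_Z=w+o(1)$, and $0\le a_Z\le1$ for large $m$.*

*Proof.* We first claim that $|\nabla Z|\le1.1\,kZ$ on the compact set, for large $m$. Suppose this fails at points $x_m$. By Harnack's inequality and interior estimates, a subsequence of $Z(x_m+\cdot/k)/Z(x_m)$ converges in $C^1_{\rm loc}$ to a positive solution of $\Delta u=u$ in $\mathbb R^2$, with $|\nabla u(0)|\ge1.1\,u(0)$. Every positive entire solution is the integral of $e^{x\cdot e}$ over unit vectors $e$ against a positive measure [4]. Hence $|\nabla u|\le u$, a contradiction.

A direct computation gives
$$
\begin{aligned}
a_Z&=\kappa\big(2\lambda w+q\kappa w^2+2\nabla w\cdot\nabla\log Z+\Delta w\big),\\
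1-a_Z&=\kappa\big(2\lambda(1-w)+q\kappa(1-w^2)-2\nabla w\cdot\nabla\log Z-\Delta w\big).
\end{aligned}
$$
This proves everything except the bounds $0\le a_Z\le1$. For these, it suffices that
$$2k^2\tilde w-2.2\,k|\nabla\tilde w|+\Delta\tilde w\ge0\qquad\text{for }\tilde w=S(f)\text{ and }\tilde w=S(1-f).$$
Take $\tilde w=S(f)$. Where $0<f\le1/4$, the left side equals
$$f^2\big(2k^2f^2-8.8\,kf|\nabla f|+12|\nabla f|^2+4f\Delta f\big)\ge f^2\big(2|\nabla f|^2-4f|\Delta f|\big).$$
Since $0$ is a regular value, this is nonnegative for $f\le f_0$, with $f_0>0$ fixed. Where $f\ge f_0$, the term $2k^2\tilde w$ dominates for large $m$. The same argument applies to $1-f$. ∎

### 4.2 Proof of Proposition 4.1 in the undisturbed case

Take $m=4^j$ and $\Theta=\varepsilon\Pi_\lambda(\rho^2\cos m\omega)$. By (1.3), the mean of $\rho^2\cos m\omega$ is $\frac12e^{-\sqrt m}$. Its other Fourier modes have order at least $m/2$, and the sum of their absolute values is bounded. By Lemma 4.2(3), the mean dominates on compact subsets of $\Omega$, so that
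$$\Theta\ge\exp\big(-m(1-r)-o(m)\big)>0 .\tag{4.2}$$
Define
$$\Phi=-\zeta R\cos m\omega-\kappa w\Theta .$$
This function belongs to $H_2$, vanishes near $\Gamma_1$, and has $\partial_\nu\Phi=\cos m\omega$ on $\Gamma_2$. Hence $(A+\lambda)\Theta=B\Phi$. Moreover, $(A-\lambda)\Phi=a\Theta$, where $a=0$ outside $\operatorname{supp}w$ and
$$a=a_\Theta+\Theta^{-1}(\Delta+\lambda)(\zeta R\cos m\omega)\qquad\text{on }\operatorname{supp}w.$$
The last term is supported in $\{c_1\le r\le c_2\}$. There $\int_r^1\eta>1-r$, because $c_2<r_*$. By Lemma 4.2(2) and (4.2), this term is $o(1)$, so $a=\frac12+o(1)$ on that ring. Elsewhere on $\operatorname{supp}w$ we have $a=a_\Theta$, and Lemma 4.3 gives the required bounds. ∎

### 4.3 Proof of Proposition 4.1 in the robust case

Now $q>0$ and $\rho=1$. We construct $\Theta$ first, and then set
$$\Phi=q^{-1}(\lambda-\Delta)\Theta,\qquad F=(-\Delta-\lambda)\Phi=q^{-1}(\Delta^2-\lambda^2)\Theta .\tag{4.3}$$
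We need the boundary conditions to hold, and we need $F=a\Theta$ with an admissible $a$. The function $\Theta$ will be positive for $r\le c_3$ and will oscillate like $\cos m\omega$ on $I$. A small multiple of $\cos2m\omega$ will make $F$ vanish on its nodal lines.

*Step 1: the oscillating part.* For $u\in C(I)$, define $\Theta_1,\Phi_2,\Theta_2$ as the solutions, vanishing at $r_0$, of
$$
\begin{aligned}
(L_m+\lambda)\Theta_1&=qR,&\Theta_1(1)&=\varepsilon R'(1),\\
(L_{2m}-\lambda)\Phi_2&=\tau\chi_IuR,&\Phi_2(1)&=0,\\
(L_{2m}+\lambda)\Theta_2&=q\Phi_2,&\Theta_2(1)&=\varepsilon\Phi_2'(1).
\end{aligned}
$$
All three operators satisfy the maximum principle. Since $(L_m+\lambda)R=(2\lambda+\tau\chi_I)R$, we have
$$\frac{qR}{2\lambda+\tau}\le\Theta_1+\varepsilon\xi_m\le\frac{qR}{2\lambda}.$$
Since $(L_{2m}-\lambda)R\ge3m^2R$, we also have, with $\tau_u=\tau\|u\|_\infty/(3m^2)$,
$$|\Phi_2|\le\tau_uR,\qquad|\Phi_2'(1)|\le\tau_u,\qquad|\Theta_2|\le\tau_u\Big(\frac{qR}{2\lambda}+\varepsilon\xi_{2m}\Big).$$
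Lemma 4.2(4) now gives
$$\Theta_1=(2+o(1))\,\tau R,\qquad|\Theta_2|\le o(1)\,\|u\|_\infty\Theta_1 .\tag{4.4}$$
Note that $\Theta_2$ is linear in $u$.

*Step 2: the positive part.* Let $Z$ solve (4.1) in $\Omega$, with $Z=0$ on $\Gamma_1$ and $Z$ equal to a constant $z_1>0$ on $\Gamma_2$. Let $U(r)$ be its angular mean. We choose $z_1$ so that
$$U(c_4)=m^{-5}\Theta_1(c_4).$$
Comparison with the radial solutions for $\lambda$ and $\lambda+1$ shows that $Z\asymp U\asymp z_1e^{-k(1-r)}$.

For $r>c$, the function $w$ is radial, so $U$ also solves (4.1) there. As $Z-U$ vanishes on $\Gamma_2$, the maximum principle gives $|Z-U|\le\max_{r=c}Z$ for $r\ge c$. Hence
$$|Z-U|\le e^{-\beta m}Z\qquad\text{near }\{c_1\le r\le c_2\}.\tag{4.5}$$

Because $d<1/\sqrt2$, we have $\min_{[c,d]}\eta>1$. By Lemma 4.2(1), the function $Re^{-(k+\beta m)r}$ is increasing on $[c,d]$ for some $\beta>0$. Our choice of $z_1$ then yields, with a new $\beta$,
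$$R\le e^{-\beta m}U\ \text{ on }[c,c_3],\qquad U\le Cm^{-5}\Theta_1\ \text{ on }I.\tag{4.6}$$

*Step 3: gluing.* For $\|u\|_\infty\le1$, set
$$\Theta=\sigma U+(1-\zeta)(Z-U)+\zeta\big(\Theta_1\cos m\omega+\Theta_2\cos2m\omega\big),$$
and define $\Phi$ and $F$ by (4.3). Then $\Theta\in W^{4,\infty}(\Omega)$. For $r\le c_1$, we have $\Theta=Z$ and $\Phi=-\kappa wZ$. For $r\ge d$, we have $\Phi=R\cos m\omega+\Phi_2\cos2m\omega$. Thus $\Phi$ is a nonzero element of $H_2$ that vanishes near $\Gamma_1$, and $(A+\lambda)\Theta=B\Phi$.

Outside $I$, we find $a$ as follows.

- For $r\le c_1$, we have $F=a_Z\Theta$, and Lemma 4.3 applies.
- For $c_1\le r\le c_2$, write $\Theta=Z+\zeta Y$, with $Y=U-Z+\Theta_1\cos m\omega+\Theta_2\cos2m\omega$. Near this ring, $U-Z$ solves (4.1) with $w=\frac12$, and the other two terms are annihilated by $\Delta^2-\lambda^2$. By (4.4)–(4.6) and interior estimates at scale $1/m$, the derivatives of $Y$ of order at most four are $O(m^4e^{-\beta m}Z)$. Hence $F/\Theta=\frac12+o(1)$.
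- For $c_2\le r\le c_3$, we have $F=a_UU$ and $\Theta=(1+o(1))U$. By Lemma 4.3, $0\le F/\Theta\le\frac12+o(1)$.
- For $c_3<r<c_4$ and for $r>d$, we have $F=0$, and we take $a=0$.

*Step 4: the nodal lines.* For $r\in I$, put $t=\cos m\omega$. Then $\Theta=p_1(t)$ and $F=p_2(t)$, where
$$p_1(t)=\sigma U+\Theta_1t+\Theta_2(2t^2-1),\qquad p_2(t)=F_0+\tau R\big(t+u(2t^2-1)\big),$$
and $F_0=q^{-1}(\Delta^2-\lambda^2)(\sigma U)$. Near $I$ we have $\Delta U=\lambda U$, and therefore $|U^{(i)}|\le Cm^iU$ for $i\le 3$. It follows from (4.4) and (4.6) that $|F_0|\le Cm^3U=o(\tau R)$.

The same estimates give $p_1(0)=o(\Theta_1)$ and $p_1'=(1+o(1))\Theta_1$ on $[-1,1]$. So $p_1$ has exactly one zero $t_u(r)$ in $[-1,1]$. This zero is continuous in $r$ and, by (4.4),
$$\|t_u\|_\infty=o(1),\qquad\|t_u-t_{\tilde u}\|_\infty\le o(1)\|u-\tilde u\|_\infty .$$
The condition $p_2(t_u)=0$ reads
$$u=\frac{F_0/(\tau R)+t_u}{1-2t_u^2}.$$
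For large $m$, the right side is a contraction of the unit ball of $C(I)$, and its values are $o(1)$. Let $u$ be its fixed point. Then $p_1$ and $p_2$ have the same zero, and
$$p_2'=\tau R(1+4ut)=\big(\tfrac12+o(1)\big)\Theta_1\qquad\text{on }[-1,1].$$
By the mean value theorem, $F=(\frac12+o(1))\Theta$ for $r\in I$. This defines $a$ on the remaining ring and completes the proof. ∎

### 4.4 Lack of null controllability

We choose $\ell_1$ so that the follower's answer is unique and so that Lemma 2.1 and the following lemma apply throughout $\mathcal P$.

**Lemma 4.4.** *If $\mu$ is small, every hidden mode with $\lambda\ge1$ satisfies $|\Theta|_{-1}\le C\lambda^{-1/4}|\Phi|_0$. The smallness condition and $C$ depend only on $r_0$ and $\rho$.*

*Proof.* Let $|\Phi|_0=1$ and $g=\partial_\nu\Phi|_{\Gamma_2}$. The equations give $|\Theta|_0\le C\mu(1+\|g\|)$ and $|\Phi|_1^2\le\lambda+|\Theta|_0$. Rellich's identity reads
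$$\|g\|^2=2\lambda-2\int_\Omega a\Theta\,x\cdot\nabla\Phi .$$
Hence $\|g\|\le C\lambda^{1/2}$ for small $\mu$.

If $|f|_1\le1$, then $z=(A+\lambda)^{-1}f$ satisfies $|z|_1\le\lambda^{-1}$ and $|z|_2\le\lambda^{-1/2}$. The trace inequality gives $\|\partial_\nu z\|\le C\lambda^{-3/4}$. Therefore $|\langle\Theta,f\rangle|=|\langle B\Phi,z\rangle|\le C\lambda^{-1/4}$. ∎

*Proof of Theorem 1.3.* For $j\ge1$, we say that $(a,\varepsilon,q)$ is *$j$-bad* if there are $\lambda\ge j$ and $(\Phi,\Theta)\in H_2\times H_0$ such that
$$
\begin{gathered}
|(A-\lambda)\Phi-a\Theta|_0+|(A+\lambda)\Theta-B\Phi|_{-2}+\|\partial_\nu\Phi\|_{L^2(\Gamma_1)}<e^{-j\lambda}|\Phi|_0,\\
|\Theta|_{-1}<|\Phi|_0/j .
\end{gathered}\tag{4.7}
$$
A $j$-bad triple is also $i$-bad for $i\le j$. By Lemma 4.4, a hidden mode with $\lambda$ large enough makes the triple $j$-bad.

*Step 1: stability.* Suppose that $(a,\varepsilon,q)$ is $j$-bad, that $a_n\to a$ weakly-$*$ in $L^\infty$, and that $(\varepsilon_n,q_n)\to(\varepsilon,q)$. The functions $\Phi_n=\Phi+A^{-1}((a_n-a)\Theta)$ converge weakly to $\Phi$ in $H_2$, and
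$$(A-\lambda)\Phi_n-a_n\Theta=(A-\lambda)\Phi-a\Theta-\lambda(\Phi_n-\Phi).$$
The embedding $H_2\subset H_0$, the normal trace and $B$ are compact. Hence $(\Phi_n,\Theta)$ shows that $(a_n,\varepsilon_n,q_n)$ is $j$-bad for large $n$.

*Step 2: construction of $\mathcal O_d$.* List the rational points of $\mathcal P$ so that each appears infinitely often. Let $(\varepsilon_j,q_j)$ correspond to the $j$-th entry. We construct an increasing sequence of sets $\mathcal K_j\subset\mathcal R$, each a finite union of closed dyadic squares. We start with $\mathcal K\subset\operatorname{int}\mathcal K_0$ and $|\mathcal K_0\setminus\mathcal K|<\delta/2$.

Suppose that $\mathcal K_{j-1}$ and a tolerance $\delta_j>0$ are given. Choose an open set $V\supset\mathcal K_{j-1}$ and radii $c<d<b_2$ such that $\overline V\subset\{b_1<r<c\}$ and
$$|V'\setminus\mathcal K_{j-1}|<\delta_j,\qquad\text{where }V'=V\cup\{c<r<d\}.$$
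Proposition 4.1 gives a function $a$ with $\chi_{\mathcal K_{j-1}}\le a\le\chi_{V'}$ such that $(a,\varepsilon_j,q_j)$ is $j$-bad.

This function is a weak-$*$ limit of characteristic functions of finite unions of dyadic squares lying between $\mathcal K_{j-1}$ and $V'$. Indeed, in each square of a fine grid contained in $V'$, one keeps a proportion of subsquares close to the mean of $a$. By Step 1, one of these unions, which we call $\mathcal K_j$, makes $(\chi_{\mathcal K_j},\varepsilon_j,q_j)$ $j$-bad.

Again by Step 1, this property survives every modification of $\mathcal K_j$ of measure at most some $\delta_j'>0$. We choose the tolerances so that $\sum_i\delta_i<\delta/2$ and $\sum_{i>j}\delta_i\le\delta_j'$ for each $j$. Then
$$\mathcal O_d=\bigcup_j\operatorname{int}\mathcal K_j$$
has the required position and measure, and $(\chi_{\mathcal O_d},\varepsilon_j,q_j)$ is $j$-bad for every $j$.

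Let $\mathcal G_j\subset\mathcal P$ be the set of parameters for which $(\chi_{\mathcal O_d},\varepsilon,q)$ is $j$-bad. It is open by Step 1, and it contains every rational point of $\mathcal P$. We take $\mathcal G=\bigcap_j\mathcal G_j$.

*Step 3: failure of observability.* Fix $T>0$ and parameters in $\mathcal G$, and let $a=\chi_{\mathcal O_d}$. For each $j$, take $(\lambda_j,\Phi_j,\Theta_j)$ satisfying (4.7) with $|\Phi_j|_0=1$. Let $(\varphi_j,\theta_j)$ solve (2.1) with $\varphi^T=e^{\lambda_jT}\Phi_j$.

The difference $(\varphi_j,\theta_j)-e^{\lambda_jt}(\Phi_j,\Theta_j)$ solves (2.3) with zero final datum, with $\theta^0=-\Theta_j$, and with sources of norm at most $T^{1/2}e^{(T-j)\lambda_j}$. It therefore tends to zero in all the norms of Lemma 2.1. Consequently,
$$\|\partial_\nu\varphi_j\|_{L^2(\Sigma_1)}\to0,\qquad|\varphi_j(0)|_0\to1.\tag{4.8}$$
Applying (2.4) to $e^{\lambda_jt}\Phi_j$ on $(0,T/4)$ gives $1\le C_Te^{\lambda_jT/4}|a\Theta_j|_0+o(1)$. Hence
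$$\liminf_j\|\theta_j\|_{L^2(\mathcal O_d\times(T/4,T/2))}>0.\tag{4.9}$$

Put $e_j=\|\partial_\nu\varphi_j\|_{L^2(\Sigma_1)}+1/j$. Suppose that every pair $(y^0,0)$ with $y^0\in L^2(\Omega)$ has a null control. By (2.2), the sequence $\varphi_j(0)/e_j$ is then weakly bounded in $L^2(\Omega)$, hence bounded. This contradicts (4.8). The same argument, with $y^0=0$ and $y_d\in L^2(\mathcal O_d\times(T/4,T/2))$ extended by zero, contradicts (4.9). ∎

## 5 Concluding remarks

1. *The critical radius itself.* We do not know whether Theorem 1.2 holds for $b=r_c$. Our proof needs disks $D_K$ of fixed relative size, and these shrink as $b$ decreases to $r_c$.

2. *A distributed leader.* The hidden modes used for Theorem 1.3 have $\Phi=0$ in $\{r<b_1\}$. One may therefore add the $L^2$ norm of $\Phi$ on that region to the left side of the first inequality in (4.7). The same proof then gives the counterexample for a leader acting in $\{r_0<r<b_1\}$. Thus the hypothesis in [13, Theorem 1.3] that the leader's region meets $\mathcal O_d$ cannot simply be removed.

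3. *Regular observation sets and exceptional parameters.* The set $\mathcal O_d$ of Theorem 1.3 is modified at infinitely many scales, and we claim no regularity for its boundary. We also do not claim that $\mathcal G$ has positive measure. Below $r_c$, our results leave open whether null controllability holds for smooth $\mathcal O_d$, or for almost all large parameters.

4. *Other domains.* Both proofs use separation of variables. They suggest that, in a general domain, one should compare the decay rate of eigenfunctions towards the leader with that of the Green function of $\lambda-\Delta$. Weighted estimates on the scale of tunneling, as studied in [6, 11], may be useful for this question.
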